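\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\hier}{\mathrm{hier}}
\newcommand{\nys}{\mathrm{Nys}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textsf{Hierarchically Compositional Kernels in High Dimensions:\\ Drift and a Sharp Rank Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the hierarchically compositional kernel of Chen, Avron, and Sindhwani retains of its base kernel when the data dimension $d$ is large. The construction is analyzed as implemented, with a Gaussian base kernel, random-projection splits, and $r$ uniformly sampled landmarks per node, on $n$ points from a spiked Gaussian model. Each level of the hierarchy acts as a ridge regression, and together the levels pull every point toward the centroids of its cells. We compute the resulting leading eigenvalues and eigenvectors in closed form. Kernel PCA has a sharp threshold when $r$ is an explicit multiple of $d\log_2(n/r)$. Above it, the leading component is the planted one. Below it, the leading component is a function of the random direction that splits the root, although the Nystr\"om method with the same rank still succeeds. For ridge regression with a linear target, the optimally tuned error is of order $(d/r)^2$ and does not improve with $n$, whereas the Nystr\"om error is smaller by a power of $d$. Both effects are governed by one constant, which a negative diagonal shift of the base kernel reduces.
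\end{abstract}

\section{Introduction}
Kernel methods reach large data sets by replacing the kernel matrix with a structured one. The Nystr\"om method~\cite{WS} uses a matrix of rank $r$. The hierarchically compositional kernel of Chen, Avron, and Sindhwani~\cite{CAS} partitions the data recursively, keeps the base kernel inside the leaves, and joins the leaves by Nystr\"om approximations along the tree. It has full rank and is trained in $O(nr^2)$ operations. Its authors single out its applicability to high-dimensional data as the feature that separates it from the hierarchical matrices of scientific computing.

With one level, the construction is always closer to the base kernel than the Nystr\"om approximation is~\cite[Theorem 4]{CAS}. With $L$ levels, positive-definiteness is secured by passing a covariance through as many as $2L-1$ sets of landmarks. In low dimensions the cells shrink quickly, so one expects the extra sets to cost little. In high dimensions, $L$ cuts hardly shrink a cell at all. We therefore ask what is left of the base kernel after all these passes, and what takes the place of the part that is lost.

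\subsection{Preliminary}
The training set $X$ and the testing set $T$ each consist of $n=r2^L$ independent samples of $\mathcal{N}(0,\Sigma)$ in $\mathbb{R}^d$. Here $\Sigma=I+\beta vv^T$, with $v$ a unit vector and $\beta\ge0$. The base kernel is
\[
k(x,x')=\exp\left(-\frac{\|x-x'\|_2^2}{2\sigma^2}\right)+\lambda'1_{x=x'},\qquad \sigma^2=d/s,\quad s>0.
\]
This bandwidth keeps the off-diagonal entries away from $0$ and $1$. The number $\lambda'$ is the diagonal shift of~\cite[Section 4.3]{CAS}. The standard case is $\lambda'=0$, but we allow any value for which
\[
\tau:=e^s(1+\lambda')-1-s>0 .
\]

The tree and the landmarks are those recommended in~\cite[Section 4]{CAS}. The root $o$ holds $X_o=X$. A nonleaf node $p$ draws a uniformly random unit vector $\omega_p$ and halves its points $X_p$ at the median of $\omega_p^Tx$. It also draws a uniformly random set $Y_p\subset X_p$ of $r$ landmarks. All draws are independent. A leaf $p$ has depth $L$ and $r$ points, and we put $Y_p=X_p$. Testing points follow the same cuts. Write $K_{pq}=K(Y_p,Y_q)$. If $x$ and $x'$ share a leaf, then $k_\hier(x,x')=k(x,x')$. Otherwise,
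\begin{equation}\label{eq:hier}
k_\hier(x,x')=k(x,Y_{p_1})K_{p_1p_1}^{-1}K_{p_1p_2}K_{p_2p_2}^{-1}\cdots K_{p_mp_m}^{-1}k(Y_{p_m},x'),
\end{equation}
where $p_1,\dots,p_m$ are the nonleaf nodes on the path between the two leaves. The Nystr\"om kernel is $k_\nys(x,x')=k(x,Y_o)K_{oo}^{-1}k(Y_o,x')$. The three kernel matrices on $X$ are $K$, $K_\hier$, and $K_\nys$.

We fix $\beta,s,\lambda'$ and positive constants $c_0,C_0$, and let $d\to\infty$ with
\begin{equation}\label{eq:range}
d^2\le n\le d^{C_0},\qquad c_0\,d\log d\le r\le d^{6/5}.
\end{equation}
Two small parameters recur:
\[
\kappa=\tau\sigma^2/r,\qquad \delta=\sqrt{d/r}.
\]
By~\eqref{eq:range}, $L\asymp\log d$, $\kappa\asymp\delta^2=O(1/L)$, and $\delta^2\ge d^{-1/5}\ge2^{-L/2}$. \emph{All statements are made under these assumptions and hold with probability tending to one.} Constants $c,C$ depend only on the fixed parameters, and $\tO$ hides powers of $\log d$.

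\subsection{Related Analyses}
The first related line of work concerns exact kernels. El Karoui~\cite{EK} showed that for $n\asymp d$ a smooth inner-product kernel matrix is close to a constant matrix, plus a linear Gram matrix, plus a multiple of the identity. Distance kernels carry additional terms in $\|x\|_2^2$~\cite{EK,CB}. In regression, the identity term acts as an implicit ridge~\cite{LR,GMMM}. We borrow this expansion, and apply it to landmarks that were selected by a data-dependent tree. That repeated ridge fits compound their shrinkage was observed for self-distillation in~\cite{MFB}, where the inputs stay the same from one fit to the next.

The second line concerns approximations without a hierarchy. With enough landmarks, the Nystr\"om method matches the exact kernel in regression~\cite{RCR} and in PCA~\cite{MM,SS}. For randomly punctured kernel matrices, Couillet, Chatelain, and Le Bihan~\cite{CCL} located a transition of Baik--Ben Arous--P\'ech\'e type~\cite{BBP}, at which the informative eigenvalue merges with the bulk. The transition found here is of another kind. The informative eigenvalue stays isolated, and it is overtaken by one that the algorithm creates.

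The third line concerns hierarchical covariances for spatial data, including the multi-resolution approximation~\cite{Kat} and the use of~\eqref{eq:hier} for random fields~\cite{CS}. It is set in fixed dimension. We know of no earlier determination of the spectrum or the testing error of such a kernel in high dimensions.

\subsection{Main Findings}
We show that, after centering, $K_\hier$ is to leading order the Gram matrix of displaced data points, together with one radial coordinate (Theorem~\ref{thm:gram}). The size of the displacement is measured by
\[
\kappa L=\frac{\tau}{s}\cdot\frac{d\log_2(n/r)}{r}.
\]
As this quantity grows, the variance in a typical direction decays exponentially, but a fraction $2/\pi$ of the variance along the root's cut survives. This gives the leading spectrum (Theorem~\ref{thm:spec}) and a sharp threshold for kernel PCA (Corollary~\ref{cor:pca}). It also shows that the one-level comparison with the Nystr\"om method is reversed for deep trees, by a factor of order at least $\log n$. Theorem~\ref{thm:krr} finds the order of the optimally tuned regression error.

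\section{Drift Across the Hierarchy}
Put $g(x)=\exp(-(\|x\|_2^2-d)/2\sigma^2)$ and $a=1+d/(2\sigma^4)$, and define $k_0$ and $N$ by
\[
k(x,x')=e^{-s}g(x)g(x')k_0(x,x'),\qquad k_0(x,x')=a+x^Tx'/\sigma^2+N(x,x').
\]
For $x\ne x'$, we have $k_0(x,x')=\exp(x^Tx'/\sigma^2)$. The inner factors $g$ cancel in~\eqref{eq:hier}, so $k_\hier$ is $e^{-s}g(x)g(x')$ times the hierarchical kernel $k_{0,\hier}$ of $k_0$. The same holds for $k_\nys$. We may thus work with $k_0$.

\subsection{Composition Along One Path}
Fix a path from the root to a leaf, and label its nodes by their depths $0,\dots,L$. Let $T_L$ be the set of testing points in the leaf. Orthonormalize $v,\omega_0,\dots,\omega_{L-1}$ in this order to get $v,e_0,\dots,e_{L-1}$, and let $\pm_i$ be the side of the $i$th cut that the path takes. The points of node $j$ roughly follow the law $P_j$ of $\mathcal{N}(0,\Sigma)$ conditioned on $\pm_ie_i^Tx>0$ for all $i<j$. Its mean and covariance are
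\[
\mu_j=\sqrt{2/\pi}\sum_{i<j}\pm_ie_i,\qquad \Sigma_j=\Sigma-\frac2\pi\sum_{i<j}e_ie_i^T .
\]
For an affine function $\varphi$, let $|\varphi|_j^2=\int\varphi^2dP_j=\varphi(\mu_j)^2+\nabla\varphi^T\Sigma_j\nabla\varphi$. Then
\begin{equation}\label{eq:compare}
\|\nabla\varphi\|_2\le C|\varphi|_j,\qquad |\varphi(0)|\le C\sqrt L\,|\varphi|_j,\qquad |\varphi|_j\le C\sqrt{1+|j-i|}\;|\varphi|_i .
\end{equation}
For a set $B$ of points, let $\ip{u}{u'}_B=r^{-1}\sum_{x\in B}u(x)u'(x)$, with norm $\|u\|_B$. Let $\rms_B(u)$ be the root mean square of $u$ over $B$. Finally, put
\[
Z=T_L\cup Y_0\cup\dots\cup Y_L,\qquad O_{ij}=Y_i\cap Y_{i+1}\cap\dots\cap Y_j .
\]
The next lemma collects the sampling estimates. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:geo}
There is a deterministic $\epsilon=rd^{-3/2}(\log d)^C$ such that the following hold for all paths and all affine $\varphi$.
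\begin{enumerate}
\item[(a)] $\|N(Z,Z)-\tau I\|_2\le\epsilon$ and $\|e_i-\omega_i\|_2=\tO(d^{-1/2})$. On $X\cup T$, $g=1+\tO(d^{-1/2})$ and $e_i^Tx=\tO(1)$.
\item[(b)] $\rms_B(\varphi)^2=(1+O(\delta))|\varphi|_j^2$ for $B=X_j$ and $B=Y_j$. The same holds with $j=L$ for $B=T_L$ and $B=X_L\setminus Y_{L-1}$, whose sizes are $(1+O(\delta))r$ and $(1+O(\delta))r/2$.
\item[(c)] $\|\varphi\|_{O_{ij}}^2\le C(2^{i-L}+\delta^2)|\varphi|_j^2$ for $i<j$. The set $O_{ij}$ is empty if $j-i>C\sqrt L$, and also if $i\le L/2$ and $j-i>C$.
\item[(d)] Split $X$ into $n/r$ blocks $B$ of size $r$ in the order of sampling. Then the first bound of (a) holds for $Y_0\cup B$ in place of $Z$, and (b) holds for $B$ with $j=0$.
\end{enumerate}
\end{lemma}

Note that $\epsilon=\delta^2\,\tO(d^{-1/10})$, and that $k_0$ is strictly positive-definite on $Z$ even if $\lambda'<0$. We say that $f=\sum_{z\in B}\alpha_zk_0(\cdot,z)$ is \emph{spanned by} $B\subset Z$. Its \emph{affine part} is $\ell(x)=\sum_z\alpha_z(a+z^Tx/\sigma^2)$. Its \emph{diagonal part} is $\xi=\tau\alpha$, extended by zero. Omitting the subscript $Z$, we have
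\begin{gather}
\|f-\ell-\xi\|\le C\epsilon\|\xi\|,\label{eq:split}\\
\ip{\xi}{\varphi}=D(\ell,\varphi):=\frac{\tau}{ar}\ell(0)\varphi(0)+\kappa\,\nabla\ell^T\nabla\varphi\quad\text{for affine }\varphi.\label{eq:moment}
\end{gather}
The first is Lemma~\ref{lem:geo}(a), and the second follows from the definition of $\ell$. We rescale the norm of the reproducing kernel Hilbert space $\Hi$ of $k_0$ on $Z$ as $\En(f)=\sqrt{\tau/r}\,\|f\|_\Hi$. Then
\begin{equation}\label{eq:energy}
\En(f)^2=\ip{\xi}{f}=D(\ell,\ell)+(1+O(\epsilon))\|\xi\|^2 .
\end{equation}
In particular, $\|\xi\|\le C\|f\|_B$, and each of $\|\xi\|$, $\delta\|\nabla\ell\|_2$, and $r^{-1/2}|\ell(0)|$ is at most $C\En(f)$.

Formula~\eqref{eq:hier} is a chain of interpolations. Start from $f_i$ spanned by $Y_i$. For $j>i$, let $f_j$ be the function spanned by $Y_j$ that agrees with $f_{j-1}$ on $Y_j$. Denote its parts by $\ell_j$ and $\xi_j$, and let $\Delta_j=\ell_j-\ell_{j-1}$. The following lemma says that each step is nearly a ridge regression with penalty $\kappa$. It flattens the slope and keeps the value at the centroid of the cell. Put
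\[
\Gamma=1+\delta L^{5/4},\qquad\text{so that}\qquad \delta^2\Gamma=O(L^{-1/4}).
\]

\begin{lemma}\label{lem:step}
Let $\En=\En(f_i)$. Then $\|\xi_j\|+|\Delta_j|_j\le C\En$ for $j>i$. If $i\le L/2$, then moreover $\|\xi_L\|+|\Delta_L|_L\le C\delta\Gamma\En$ and
\begin{equation}\label{eq:step}
\big|\Delta_j+\kappa(\,\cdot-\mu_j)^T\Sigma_j^{-1}\nabla\ell_j\big|_j\le C\delta\En\,\nu_j ,
\end{equation}
where the numbers $\nu_j$ do not depend on the path and $\sum_j\nu_j\le C\Gamma$.
\end{lemma}

\begin{proof}
Interpolation is an orthogonal projection in $\Hi$. Hence $\En(f_j)\le\En$ and $\|\xi_j\|\le C\En$. By~\eqref{eq:split},
\[
\xi_j=1_{Y_j}(\xi_{j-1}-\Delta_j+\zeta_j),\qquad\|\zeta_j\|\le C\epsilon\En .
\]
With Lemma~\ref{lem:geo}(b), this proves the first claim. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\xi_j=1_{O_{ij}}\xi_i+\sum_{m=i+1}^j1_{O_{mj}}(\zeta_m-\Delta_m).
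\end{equation}
Now let $i\le L/2$. Pair~\eqref{eq:unroll} with an affine $\varphi$ such that $|\varphi|_j=1$. By~\eqref{eq:moment},
\begin{equation}\label{eq:paired}
\ip{\Delta_j}{\varphi}_{Y_j}+\kappa\nabla\ell_j^T\nabla\varphi
=\ip{\xi_i}{\varphi}_{O_{ij}}-\sum_{i<m<j}\ip{\Delta_m}{\varphi}_{O_{mj}}+O(\delta^2\En).
\end{equation}
The last term absorbs the $\zeta_m$ and the first summand of $D$, because $L\epsilon+\sqrt{L/r}\le\delta^2$.

Let $M_j=\max_{i<m\le j}|\Delta_m|_m$, with $M_i=0$. By Lemma~\ref{lem:geo}(c), the first term on the right of~\eqref{eq:paired} is at most $C\delta\En\,1_{j-i\le C}$ in absolute value. By Lemma~\ref{lem:geo}(c) and~\eqref{eq:compare}, the sum is at most
\[
CM_{j-1}\sum_{1\le j-m\le C\sqrt L}(2^{m-L}+\delta^2)\sqrt{j-m}\le C(2^{j-L}+\delta^2L^{3/4})M_{j-1}.
\]
Also $\kappa\|\nabla\ell_j\|_2\le C\delta\En$. Taking $\varphi$ proportional to $\Delta_j$, we find
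\[
|\Delta_j|_j\le C\delta\En+C(2^{j-L}+\delta^2L^{3/4})M_{j-1}.
\]
The factor of $M_{j-1}$ is bounded, and it is below $1/2$ except on the last $O(1)$ levels. Hence $M_L\le C\delta\En$.

We may now replace $\ip{\Delta_j}{\varphi}_{Y_j}$ in~\eqref{eq:paired} by $\int\Delta_j\varphi\,dP_j$ at a cost of $O(\delta^2\En)$. Since $\nabla\ell_j^T\nabla\varphi=\int(x-\mu_j)^T\Sigma_j^{-1}\nabla\ell_j\,\varphi(x)\,dP_j$, we obtain~\eqref{eq:step} with
\[
\nu_j=1_{j-i\le C}+2^{j-L}+\delta+\delta^2L^{3/4}.
\]
These numbers sum to $O(\Gamma)$ because $\delta=O(L^{-1/2})$. Finally, $O_{iL}$ is empty, so~\eqref{eq:unroll} gives
\[
\|\xi_L\|\le CL\epsilon\En+CM_L\sum_{0\le m\le C\sqrt L}\sqrt{(2^{-m}+\delta^2)(1+m)}\le C\delta\Gamma\En .\qedhere
\]
\end{proof}

\subsection{Hierarchical Composition}
Let $p$ be a node of depth $i$, and let $f$ be spanned by $Y_p$. Run the chain of interpolations along every path below $p$, and let $U_pf$ be the function on $X_p$ that equals $f_L$ on each leaf. For $x\in X_p$, we use the path of $x$ to define
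\begin{equation}\label{eq:drift}
x^{(i)}=x-\kappa\sum_{j=i+1}^LA_j\Sigma_j^{-1}(x-\mu_j),\qquad A_j=\prod_{m=i+1}^j(I+\kappa\Sigma_m^{-1})^{-1}.
\end{equation}
All these matrices are symmetric and commute. We call $\tilde x=x^{(0)}$ the \emph{drifted point}.

\begin{proposition}\label{prop:drift}
Let $\ell$ be the affine part of $f$. If $i\le L/2$, then
\[
\rms_{X_p}\big(U_pf(x)-\ell(x^{(i)})\big)\le C\delta\Gamma\En(f),\qquad \rms_{X_p}\big(\ell(x^{(i)})\big)\le C|\ell|_i .
\]
For every $i$, $\rms_{X_p}(U_pf)\le C(|\ell|_i+L\En(f))$.
\end{proposition}

\begin{proof}
Suppose a function is affine on each node of depth $j$ below $p$, with $|\cdot|_j\le b$ on each. By Lemma~\ref{lem:geo}(b), its root mean square over $X_p$ is at most $Cb$. We apply this fact level by level to
\[
U_pf=\ell+\sum_{j>i}\Delta_j+(f_L-\ell_L).
\]
The last term has root mean square at most $C\|\xi_L\|$ on each leaf. The third claim thus follows from Lemma~\ref{lem:step}. The second follows from~\eqref{eq:drift}, since each of the at most $L$ summands contributes $C\kappa\|\nabla\ell\|_2$.

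For the first claim, take gradients in~\eqref{eq:step}. This gives $(I+\kappa\Sigma_j^{-1})\nabla\ell_j=\nabla\ell_{j-1}+O(\delta\En\nu_j)$, and so $\|\nabla\ell_j-A_j\nabla\ell\|_2\le C\delta\Gamma\En$. Therefore
\[
\big|\Delta_j+\kappa\nabla\ell^TA_j\Sigma_j^{-1}(\,\cdot-\mu_j)\big|_j\le C\delta\En(\nu_j+\kappa\Gamma).
\]
The affine function on the left depends only on the node at depth $j$. Sum over $j$, and use $\kappa L=O(1)$ and the bound on $\|\xi_L\|$.
\end{proof}

\section{Matrix View}
Regard $U_q$ as a matrix acting on values on $Y_q$, with zero rows outside $X_q$. The telescoping identity of~\cite[Appendix A]{CAS}, with all blocks now formed from $k_0$, reads
\begin{equation}\label{eq:tele}
K_{0,\hier}=U_oK_{oo}U_o^T+\sum_{q\ne o}U_q\big(K_{qq}-K_{qp}K_{pp}^{-1}K_{pq}\big)U_q^T,
\end{equation}
where $p$ is the parent of $q$. It follows from the relation $U_p=U_qK_{qp}K_{pp}^{-1}$ on $X_q$. By Lemma~\ref{lem:geo}(a), every term is positive semi-definite.

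\subsection{Gram Matrix of the Drifted Points}
Let $H=I-\mathbf{1}\mathbf{1}^T/n$ be the centering matrix. After centering, the leading eigenvalues are of order $n/d$. On that scale only the first term of~\eqref{eq:tele} matters.

\begin{theorem}\label{thm:gram}
Let $\Psi$ be the matrix with rows $\big((\|x\|_2^2-d)/2\sigma,\ \tilde x^T\big)$ for $x\in X$. Then
\[
\left\|\frac{e^s\sigma^2}{n}HK_\hier H-\frac1nH\Psi\Psi^TH\right\|_2\to0 .
\]
If $\lambda'=0$, the same holds for $K$ and $K_\nys$ with $x$ in place of $\tilde x$, and $\|K-K_\nys\|_2\le Cn/r$.
\end{theorem}

\begin{proof}
Consider the term of~\eqref{eq:tele} for a node $q$ of depth $i\ge1$. Its norm is the maximum of $\|U_qh(Y_i)\|_2^2$ over all $h$ that are spanned by $Y_{i-1}\cup Y_i$, vanish on $Y_{i-1}$, and have $\|h\|_\Hi\le1$. The diagonal part of such an $h$ has norm $O(r^{-1/2})$. Since $h$ vanishes on $Y_{i-1}$, its affine part is $O(r^{-1/2})$ in $|\cdot|_{i-1}$, and hence in $|\cdot|_i$. Thus
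\begin{equation}\label{eq:schur}
\|h\|_{Y_i}\le Cr^{-1/2}.
\end{equation}
The interpolant $f$ of $h$ on $Y_i$ therefore has $\En(f)+|\ell|_i\le Cr^{-1/2}$. By Proposition~\ref{prop:drift}, the term has norm at most $C2^{L-i}(1+\delta\Gamma)^2$ if $i\le L/2$, and at most $C2^{L-i}L^2$ otherwise. Terms of equal depth have disjoint supports. Since $2^L=\delta^2n/d$, the sum over $q\ne o$ has norm at most
\[
C(\delta+\delta^2\Gamma)^2n/d+CL^22^{L/2}=o(n/d).
\]

The root term equals $\mathcal{U}\mathcal{U}^*$, where $\mathcal{U}f=U_of$ acts on the functions spanned by $Y_o$ with the norm of $\Hi$. Let $\mathcal{M}f=(\ell(0)/\sqrt a,\ \sigma\nabla\ell)$, and let $\widetilde\Phi$ have rows $(\sqrt a,\tilde x^T/\sigma)$. By Proposition~\ref{prop:drift},
\[
\|\mathcal{U}-\widetilde\Phi\mathcal{M}\|_2^2\le C\delta^2\Gamma^2n/r=o(n/d).
\]
Let $\Phi$ have rows $(\sqrt a,y^T/\sigma)$ for $y\in Y_o$. Then $\mathcal{M}\mathcal{M}^*=\Phi^T(\Phi\Phi^T+N(Y_o,Y_o))^{-1}\Phi$. Lemma~\ref{lem:geo} gives $0\prec N(Y_o,Y_o)\preceq2\tau I$ and $\Phi^T\Phi\succeq c\delta^{-2}I$. Hence
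\begin{equation}\label{eq:MM}
(1-C\delta^2)I\preceq\mathcal{M}\mathcal{M}^*\preceq I .
\end{equation}
Next, $\|\Psi\|_2^2=O(n)$. For the first column this is the law of large numbers, and for the others it is the second bound of Proposition~\ref{prop:drift}. Moreover, $\sigma(g(x)-1)=-(\|x\|_2^2-d)/2\sigma+\tO(d^{-1/2})$. Thus, with $G=\operatorname{diag}(g(x))$, the matrix $\sigma HG\widetilde\Phi$ equals $H\Psi$ up to the sign of the first column and an error of norm $o(\sqrt n)$. Since $K_\hier=e^{-s}GK_{0,\hier}G$, the first claim follows.

For $K_\nys$, replace $\mathcal{U}f$ by $f(X)$. By Lemma~\ref{lem:geo}(d), $\rms_X(f-\ell)\le C\En(f)$, and the same argument applies with $\tilde x=x$. If $\lambda'=0$, then $K-K_\nys$ is positive semi-definite, so its norm is at most the sum of the norms of its $n/r$ diagonal blocks from Lemma~\ref{lem:geo}(d). Each of these is $O(1)$ by the argument for~\eqref{eq:schur}. As $n/r=o(n/d)$, the claim for $K$ follows as well.
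\end{proof}

\subsection{Spectrum}
Let $\rho=1-2/\pi$ be the variance of a half-normal variable. For $t\ge0$, define
\[
\chi_t(u)=e^{-t/\rho}u+(1-e^{-t/\rho})\sqrt{2/\pi}\,\sign(u),\qquad \Lambda(t)=\frac2\pi+\rho\,e^{-2t/\rho}.
\]
The number $\Lambda(t)$ is the variance of $\chi_t(u)$ for a standard normal $u$. By convexity, $\Lambda(t)>e^{-2t}$ for $t>0$.

\begin{theorem}\label{thm:spec}
Suppose that $\kappa L\to t$. For each fixed $m$, the $m$th largest eigenvalue of $e^s\sigma^2n^{-1}HK_\hier H$ tends to the $m$th largest value in the following table, counted with multiplicity.
\begin{center}
\begin{tabular}{lll}
\hline
Origin & Value & Function of $x\in X$\\
\hline
spike & $(1+\beta)e^{-2t/(1+\beta)}$ & $v^Tx$\\
radius & $s/2$ & $\|x\|_2^2-d$\\
each node $p$ of depth $i=0,1,\dots$ & $2^{-i}\Lambda(t)+(1-2^{-i})e^{-2t}$ & $\chi_t(\omega_p^Tx)$ on $X_p$, $e^{-t}\omega_p^Tx$ elsewhere\\
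\hline
\end{tabular}
\end{center}
For each value above $e^{-2t}$, the corresponding eigenvectors and the functions listed with that value span the same space, up to an angle $o(1)$. If $\lambda'=0$, the statement holds for $K$ and $K_\nys$ with $t=0$.
\end{theorem}

\begin{proof}
Since $\kappa A_j\Sigma_j^{-1}=A_{j-1}-A_j$, we have $\tilde x=A_Lx+\sum_j(A_{j-1}-A_j)\mu_j$. Along the path of $x$, the matrix $\Sigma_j$ has eigenvalue $\rho$ on $e_i$ for $j>i$, and eigenvalue $1$ for $j\le i$. Hence
\[
e_i^T\tilde x=(1+\kappa)^{-i}\Big[\theta_i\,e_i^Tx\pm_i(1-\theta_i)\sqrt{2/\pi}\Big],\qquad\theta_i=(1+\kappa/\rho)^{-(L-i)}.
\]
On the orthogonal complement of the $e_i$, every $\Sigma_j$ acts as $\Sigma$. Therefore
\begin{equation}\label{eq:tilde}
\tilde x=(I+\kappa\Sigma^{-1})^{-L}x+\sum_{p\text{ nonleaf}}1_{X_p}(x)c_p(x)e_p,\qquad|c_p(x)|\le1+|e_p^Tx| .
\end{equation}

We first discard the deep cuts. By Lemma~\ref{lem:geo}(b), $\rms_{X_p}(c_p)\le C$. For any unit vector $w$, the nodes of depth $i$ thus contribute to $w^T\tilde x$ a function whose mean square over $X$ is at most
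\[
C2^{-i}\sum_{p\text{ of depth }i}(w^Te_p)^2\le C2^{-i}+\tO(1/d).
\]
Here we used Lemma~\ref{lem:geo}(a) and the bound $\|\sum_p\omega_p\omega_p^T\|_2\le C(1+2^i/d)$, which follows from (G) in Appendix~\ref{app}. Dropping all depths $i\ge J$ therefore changes $\Psi/\sqrt n$ by at most $C2^{-J/2}+o(1)$ in norm.

Fix $J$. The remaining vectors $e_p$ can be moved by $\tO(d^{-1/2})$ so that, together with $v$, they are orthonormal. Replace the cells by the corresponding orthants and the coefficients by their limits. By Appendix~\ref{app}, only a fraction $\tO(d^{-1/2})$ of the points change cells, so $\Psi/\sqrt n$ changes by $o(1)$. Given the directions, the rows are now independent and identically distributed. Their coordinates are:
\begin{itemize}
\item $(\|x\|_2^2-d)/2\sigma$ and $e^{-t/(1+\beta)}v^Tx$;
\item one function for each remaining node $p$, as in the table with $e_p$ for $\omega_p$;
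\item $e^{-t}$ times the other standard normal coordinates of $x$.
\end{itemize}

These coordinates are uncorrelated. Indeed, reflecting $e_p^Tx$ changes the sign of the coordinate of $p$ and fixes every other coordinate except those of deeper nodes. Reflections in the other directions treat the remaining pairs. The variances tend to the values in the table, and equal $e^{-2t}$ for the last group. The sample covariance $\Psi^TH\Psi/n$ is within $o(1)$ of this diagonal matrix in norm. This follows from (G) for the Gaussian block, and from Chebyshev's inequality for the $O(d)$ other entries, each of variance $O(1/n)$. Since $J$ is arbitrary, Theorem~\ref{thm:gram}, Weyl's inequality, and the Davis--Kahan theorem complete the proof.
\end{proof}

\subsection{Kernel PCA}
Kernel PCA embeds the data by the leading eigenvectors of the centered kernel matrix. In Theorem~\ref{thm:spec}, the value of the spike decays to zero with $t$, while that of the root stays above $2/\pi$. The two must cross. We assume $s<4/\pi$, which includes the usual choice $\sigma^2=d$, so that the radius does not compete.

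\begin{corollary}\label{cor:pca}
Let $\beta>0$, $s<4/\pi$, and $\kappa L\to t$. The equation
\[
(1+\beta)e^{-2t_*/(1+\beta)}=\frac2\pi+\Big(1-\frac2\pi\Big)e^{-2t_*/(1-2/\pi)}
\]
has a unique positive solution $t_*$. Let $\hat u$ be the leading eigenvector of $HK_\hier H$.
\begin{enumerate}
\item[(i)] If $t<t_*$, the squared cosine between $\hat u$ and $(v^Tx)_{x\in X}$ tends to $1$.
\item[(ii)] If $t>t_*$, it tends to $0$, and the squared cosine between $\hat u$ and $(\chi_t(\omega_o^Tx))_{x\in X}$ tends to $1$.
\item[(iii)] If $\lambda'=0$, the conclusion of (i) holds for $K$ and $K_\nys$ for every $t$. If also $t>0$, then for some $c(t)>0$,
\[
\|K-K_\hier\|_2\ge c(t)\,L\,\|K-K_\nys\|_2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The difference of the two sides equals $\beta$ at $0$ and tends to $-2/\pi$. Its derivative is $2e^{-2t/\rho}-2e^{-2t/(1+\beta)}$, which is negative for $t>0$. So $t_*$ exists and is unique. The largest value in the table is simple, and it belongs to the spike for $t<t_*$ and to the root for $t>t_*$. The two functions are asymptotically orthogonal. This proves all but the last inequality.

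For that inequality, compare the third largest scaled eigenvalues. For $K$ the limit is at least $1$, and for $K_\hier$ it is at most $\Lambda(t)<1$. By Weyl's inequality, $\|K-K_\hier\|_2\ge c(t)\,n/d$. On the other hand, $\|K-K_\nys\|_2\le Cn/r\le Cn/(dL)$.
\end{proof}

As $t$ grows, the node functions in the table approach the Haar wavelets of the tree, and each node value approaches $2^{-i}\cdot2/\pi$. For any fixed embedding dimension and large enough $t$, the embedding therefore records only the cuts, and possibly the radius.

\section{Kernel Ridge Regression}
Let $F(x)=w^Tx$ for a deterministic unit vector $w$. The labels $y$ are $F(X)$ plus independent centered noise of bounded variance, possibly zero. The predictor is $\hat f=k_\hier(\cdot,X)(K_\hier+\lambda I)^{-1}y$. Its error $R_\hier(\lambda)$ is the expectation of $\rms_T(\hat f-F)^2$ over the noise. Define $R_\nys(\lambda)$ in the same way.

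Regression can compensate for the drift by using a steeper slope at the root. It cannot compensate for the last level. Half of the training points are landmarks of their parent node, and no testing point is. The fit is thus matched to points of which only half undergo the final shrinkage, and it is used on points that all undergo it.

\begin{theorem}\label{thm:krr}
We have
\[
\inf_{\lambda>0}R_\hier(\lambda)\ge(1-o(1))\frac{\kappa^2}{4\,w^T\Sigma w},\qquad\inf_{\lambda>0}R_\nys(\lambda)=\tO(r/d^2).
\]
If $r\ge d\log^3d$, then also $R_\hier(\sqrt d)\le C\kappa^2$, so that $\inf_\lambda R_\hier(\lambda)\asymp(d/r)^2$.
\end{theorem}

Up to logarithms, the ratio of the two optimal errors is at least $d^4/r^3\ge d^{2/5}$.

\begin{proof}
\emph{Form of the predictor.} Write $u=\hat f/g=k_{0,\hier}(\cdot,X)\alpha$. On $X$, the ridge equations read
\begin{equation}\label{eq:normal}
y/g-u=\lambda e^s\alpha/g^2 .
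\end{equation}
Fix a leaf with parent $p$, and put $Y=Y_p$ and $B=X_L\setminus Y$. By~\eqref{eq:hier}, there is a function $f_p$ spanned by $Y$, common to the two children of $p$, such that $u$ agrees on $X_L\cup T_L$ with
\[
f=f_p+\sum_{x\in B}\alpha_x\big[k_0(\cdot,x)-k_0(\cdot,Y)K_{pp}^{-1}k_0(Y,x)\big].
\]
The brackets vanish on $Y$, so $u=f=f_p$ on all of $Y$. Let $\ell,\xi$ be the parts of $f$, and $\ell_p,\xi_p$ those of $f_p$. Then $\xi=\tau\alpha$ on $B$. By~\eqref{eq:split}, \eqref{eq:energy}, and Lemma~\ref{lem:geo}(b),
\begin{equation}\label{eq:local}
\|\xi\|+\|\xi_p\|+|\ell|_L\le C\|u\|_{Y\cup B},\qquad\|u-\ell\|_{T_L}\le C\epsilon\|u\|_{Y\cup B}.
\end{equation}
Averaging over the leaves gives
\begin{equation}\label{eq:stable}
\rms_T(u)\le C\rms_X(u).
\end{equation}
This bound uses only that $u$ agrees on each $Y\cup B\cup T_L$ with a function spanned by $Y\cup B$.

\emph{Lower bound.} Noise only adds variance, so let $y=F(X)$. Then $\rms_X(u)\le C$. We write $\approx$ for equality up to an error whose norm has root mean square $o(\kappa)$ over the leaves, uniformly in $\lambda$. Since $\epsilon$ and $g-1$ are $o(\kappa)$, and by~\eqref{eq:local}, the factor $g$ and the error in~\eqref{eq:split} are negligible in this sense.

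Let $\gamma=F-\ell$, and let $b$ be the root mean square of $|\gamma|_L$ over the leaves. By~\eqref{eq:local} and Lemma~\ref{lem:geo}(b), $R_\hier(\lambda)^{1/2}\ge(1-o(1))b-o(\kappa)$. We may assume $b\le\kappa$, as otherwise we are done.

Put $\vartheta=\tau/(\tau+\lambda e^s)\in(0,1)$. On $B$, the relation $u\approx\ell+\xi$ and~\eqref{eq:normal} give
\[
\xi\approx\vartheta\gamma,\qquad F-u\approx(1-\vartheta)\gamma .
\]
Let $\Delta=\ell-\ell_p$. Since $f-f_p$ vanishes on $Y$, we have $\xi-\xi_p\approx-\Delta$ there. Applying~\eqref{eq:moment} to $f-f_p$ gives, uniformly over $|\varphi|_L\le C$,
\[
D(\Delta,\varphi)+\ip{\Delta}{\varphi}_Y\approx\vartheta\ip{\gamma}{\varphi}_B .
\]
Taking $\varphi$ proportional to $\Delta$ shows that $|\Delta|_L$ has root mean square $O(\kappa)$.

Because $w$ is deterministic, $w^Te_i=\tO(d^{-1/2})$ on all paths. Hence $|F|_L^2=w^T\Sigma w+o(1)$, and $\int\gamma F\,dP_j\approx\nabla\gamma^T\Sigma w$ for both $j=L-1$ and $j=L$. With $m=\int\gamma F\,dP_L$, Lemma~\ref{lem:geo}(b) yields
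\[
\ip{\gamma}{F}_Y\approx m,\qquad\ip{\gamma}{F}_B\approx m/2 .
\]
Since $D(\Delta,F)=\kappa\nabla\Delta^Tw\approx0$, the choice $\varphi=F$ gives $\ip{\Delta}{F}_Y\approx\vartheta m/2$. On $Y$ we have $F-u\approx\gamma+\Delta-\xi_p$, and by~\eqref{eq:moment},
\[
\ip{\xi_p}{F}=\kappa\,w^T(w-\nabla\gamma-\nabla\Delta)\approx\kappa .
\]
Collecting these relations,
\[
\ip{F-u}{F}_B+\tfrac12\ip{F-u}{F}_Y\approx(1-\vartheta/4)\,m-\kappa/2 .
\]
Each $Y$ is shared by two leaves. Hence the average of the left side over the leaves is, up to $o(\kappa)$,
\[
\frac1n\sum_{x\in X}F(x)\big(F(x)-\hat f(x)\big)=\frac\lambda nF(X)^T(K_\hier+\lambda I)^{-1}F(X)\ge0 .
\]
By Cauchy--Schwarz, $\kappa/2\le b\sqrt{w^T\Sigma w}+o(\kappa)$. This is the lower bound.

\emph{Upper bound.} Let $r\ge d\log^3d$, so that $\Gamma=O(1)$. Put $w'=(I+\kappa\Sigma^{-1})^Lw$. By~\eqref{eq:MM}, there is an $f_0$ spanned by $Y_o$ with affine part $w'^Tx$ and $\|f_0\|_\Hi^2\le Cd$. Thus $\En(f_0)\le C\delta$. Run the chain of interpolations from $f_0$, and let $h$ equal $f_{L-1}$ on each $X_L\cup T_L$. On $X$, we have $h=U_of_0$.

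By~\eqref{eq:tilde} and Lemma~\ref{lem:geo}(a), $w'^T\tilde x=F(x)+\tO(d^{-1/2})$. Proposition~\ref{prop:drift} then gives $\rms_X(h-F)\le C\kappa$. By Lemma~\ref{lem:step}, $\|\xi_L\|+|\Delta_L|_L\le C\kappa$, so $|\ell_{L-1}-F|_L$ has root mean square $O(\kappa)$ over the leaves. Hence also $\rms_T(h-F)\le C\kappa$.

Let $S=K_\hier(K_\hier+\lambda I)^{-1}$. By~\eqref{eq:tele}, the vector $(gh)(X)$ equals $K_\hier^{1/2}z$ for some $z$ with $\|z\|_2^2\le Cd$. Thus $\|(I-S)(gh)(X)\|_2^2\le C\lambda d$. Also $\tr S^2\le\tr K_\hier/\lambda\le Cn/\lambda$. Therefore
\[
\mathbb{E}\rms_X(u-h)^2\le C\big(\kappa^2+\lambda d/n+1/\lambda\big).
\]
For $\lambda=\sqrt d$ this is $O(\kappa^2)$, by~\eqref{eq:range}. Applying~\eqref{eq:stable} to $u-h$ gives $R_\hier(\sqrt d)\le C\kappa^2$.

\emph{The Nystr\"om kernel.} Let $\eta=\epsilon^2/r=\tO(r/d^3)$, and take $\lambda=n\eta$. The predictor is $gf$, where $f$ minimizes $\rms_X(gf-y)^2+\eta e^s\|f\|_\Hi^2$ among functions spanned by $Y_o$. Let $Q(f)$ be this objective at $y=0$. The diagonal part of any such $f$ is supported on $Y_o$. Applying~\eqref{eq:split} leaf by leaf, and using $r/n\le\epsilon^2$, we get
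\[
\rms_{X\cup T}(f-\ell)^2\le C(\epsilon^2+r/n)\|\xi\|^2\le C\eta\|f\|_\Hi^2 .
\]
By Lemma~\ref{lem:geo}(b), $\rms_T(\ell)\le C\rms_X(\ell)$, and so $\rms_T(f)^2\le CQ(f)$.

By~\eqref{eq:MM}, choose $f^*$ with affine part $F$ and $\|f^*\|_\Hi^2\le Cd$. Both its testing error and its noiseless objective are at most $C\eta d+\tO(1/d)=\tO(r/d^2)$. For the noiseless minimizer $f$, the quantity $Q(f-f^*)$ is at most that objective. The noise adds a function whose expected $Q$ is at most $Cn^{-1}\tr[K_\nys(K_\nys+\lambda I)^{-1}]\le Cr/n\le Cr/d^2$. This completes the proof.
\end{proof}

\section{Practical Considerations}

\subsection{Choice of Rank}
For kernel PCA, the rank must grow with the depth. Take $\sigma^2=d$, $\lambda'=0$, and $\beta=1$. Then $\tau=e-2$ and $t_*\approx1.14$, so the threshold lies at $r\approx0.63\,d\log_2(n/r)$. At a fixed rank of this order, enlarging the sample from $d^2$ to $d^3$ points doubles $t$. More data can therefore turn a correct leading component into one that is unrelated to the signal.

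\subsection{Sign of the Diagonal Shift}
Both the threshold rank and the square root of the regression lower bound are proportional to $\tau/s$. A positive shift $\lambda'$, proposed in~\cite{CAS} for numerical safety, increases this constant. A negative shift slightly above $e^{-s}(1+s)-1$ makes it any prescribed small number, without changing the base kernel at distinct points. By Lemma~\ref{lem:geo}(a) and~\eqref{eq:tele}, $K_\hier$ remains positive semi-definite for large $d$, because only the blocks on $Y_p\cup Y_q$ need to be so. A wider bandwidth also lowers $\tau/s$ when $\lambda'=0$, but it does so by weakening the nonlinear part of the kernel.

\section{Concluding Remarks}
In high dimensions, the nonlinear part of a Gaussian kernel looks like a ridge to any moderate set of landmarks. The Nystr\"om method pays this ridge once, and the hierarchical kernel pays it at every level. What survives repeated payment is the position of the cell centroids, which is why the partitioning tree comes to dominate the spectrum.

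The results are asymptotic, and we have run no experiments. They do not conflict with the favorable PCA results of~\cite[Section 5.6]{CAS}, where $d$ is $8$ or $22$. Theorem~\ref{thm:krr} resembles the behavior reported there for YearPredictionMSD, with $d=90$. That is the data set on which the hierarchical kernel did not lead at equal rank, and on which raising $r$ helped more than raising $n$. We do not claim that our model describes those data.

The analysis does not cover ranks outside~\eqref{eq:range}, nonlinear targets, or data whose cells shrink quickly because of low intrinsic dimension. The upper and lower bounds in Theorem~\ref{thm:krr} match only up to a constant factor. A natural next step is the range $r\asymp d$, where a single level already changes the slope by a constant fraction.

\begin{thebibliography}{99}
\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
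\bibitem{CAS} J. Chen, H. Avron, and V. Sindhwani. Hierarchically compositional kernels for scalable nonparametric learning. \emph{J. Mach. Learn. Res.}, 18, 2017. arXiv:1608.00860.
\bibitem{CS} J. Chen and M. L. Stein. Linear-cost covariance functions for Gaussian random fields. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
\bibitem{CB} R. Couillet and F. Benaych-Georges. Kernel spectral clustering of large dimensional data. \emph{Electron. J. Stat.}, 10, 2016.
\bibitem{CCL} R. Couillet, F. Chatelain, and N. Le Bihan. Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering. \emph{ICML}, 2021.
\bibitem{EK} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38, 2010.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
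\bibitem{Kat} M. Katzfuss. A multi-resolution approximation for massive spatial datasets. \emph{J. Amer. Statist. Assoc.}, 112, 2017.
\bibitem{LR} T. Liang and A. Rakhlin. Just interpolate: kernel ``ridgeless'' regression can generalize. \emph{Ann. Statist.}, 48, 2020.
\bibitem{MFB} H. Mobahi, M. Farajtabar, and P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. \emph{NeurIPS}, 2020.
\bibitem{MM} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. \emph{NIPS}, 2017.
\bibitem{RCR} A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nystr\"om computational regularization. \emph{NIPS}, 2015.
\bibitem{SS} N. Sterge and B. K. Sriperumbudur. Statistical optimality and computational efficiency of Nystr\"om kernel PCA. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
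\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{WS} C. K. I. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{NIPS}, 2000.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:geo}}\label{app}
We use the scalar inequalities of Bernstein and Hoeffding, which also hold for sampling without replacement~\cite{Hoe}, and two matrix facts.
\begin{enumerate}
\item[(G)] If $W$ is an $m\times p$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2/2}$, we have $\big|\|Wz\|_2-\sqrt m\big|\le\sqrt p+u$ for all unit vectors $z$~\cite[Corollary 5.35]{Ver}.
\item[(M)] If $W_1,W_2,\dots$ are finitely many independent positive semi-definite $p\times p$ matrices of norm at most $R$, then with probability at least $1-\eta$, we have $\|\sum W_i\|_2\le C(\|\sum\mathbb{E}W_i\|_2+R\log(p/\eta))$~\cite[Theorem 1.1]{Tro}.
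\end{enumerate}
Fix a path by its signs. With suitable constants, each estimate below fails with probability at most any prescribed power of $1/d$. We may therefore take a union bound over all paths, depths, and pairs of points.

\paragraph{The cells.} Inner products among $v$ and distinct $\omega_p$ are $\tO(d^{-1/2})$. Hence $\|e_i-\omega_i\|_2=\tO(d^{-1/2})$. Condition on the directions, and write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the projection on the span of $v,e_0,\dots,e_{L-1}$. Gaussian tail bounds give, for distinct $x,x'\in X\cup T$,
\[
\|x^\parallel\|_2=\tO(1),\quad(e_i-\omega_i)^Tx=\tO(d^{-1/2}),\quad\|x\|_2^2=d+\tO(\sqrt d),\quad x^Tx'=\tO(\sqrt d).
\]
This proves all of (a) except its first bound.

Which sample indices belong to $X_j$ is determined by the coordinates along $v,e_0,\dots,e_{j-1}$. Given these, the numbers $e_j^Tx$ for $x\in X_j$ are independent and standard normal, so their median is $\tO(r^{-1/2})$. Thus every splitting threshold is $\tO(d^{-1/2})$. Consequently, for a deterministic $\eta=\tO(d^{-1/2})$, node $j$ receives every point of $X\cup T$ with $\min_{i<j}\pm_ie_i^Tx>\eta$, and none with $\min_{i<j}\pm_ie_i^Tx<-\eta$. The region in between has probability $2^{-j}\tO(d^{-1/2})$, and $n2^{-j}\ge r\ge d$. By Bernstein's inequality, the points of the node and those of the exact orthant differ in a fraction $\tO(d^{-1/2})$. By the same inequality, $|T_L|=r(1+\tO(d^{-1/2}))$, and the first and second moments of $x^\parallel$ over $X_j$ are those of $P_j$ up to $\tO(d^{-1/2})$. The same holds over $T_L$ for $j=L$.

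\paragraph{Parts (b) and (c).} Given its size, each of $Y_j$, $Y_i\cap Y_j$, and (for $j=L$) $X_L\setminus Y_{L-1}$ is a uniformly random subset $B$ of $X_j$. By Hoeffding's inequality, the moments over $B$ have an additional error $\tO(|B|^{-1/2})$. Under $P_j$, the second moment matrix of $(1,x^\parallel)$ has order $L+2$ and smallest eigenvalue at least $c/L$, by~\eqref{eq:compare}. So these errors are also relative errors of the same form.

The vectors $x^\perp$ are independent standard Gaussian vectors in dimension $d'=d-L-1$. They are independent of all the $x^\parallel$ and of all index sets on the path. Apply (G) with $u=\sqrt d$ to the matrix of the $x^\perp$ for $x\in B$, and to its projection on the column space of the matrix of the $(1,x^\parallel)$. For every nonempty set $B$ considered above, this gives
\[
\rms_B(\varphi)^2=\Big(1+O\big(\sqrt{d/|B|}+d/|B|\big)+\tO(d^{-1/2})\Big)|\varphi|_j^2
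\]
for all affine $\varphi$. The size of $Y_i\cap Y_j$ is hypergeometric with mean $r2^{i-L}$, and it deviates from its mean by $\tO(\sqrt r)\le d$. This proves (b), using $i=L-1$ and $j=L$ for the size of $X_L\setminus Y_{L-1}$. It also proves the inequality in (c), since $O_{ij}\subset Y_i\cap Y_j$.

A given point lies in $O_{ij}$ with probability at most $\prod_{m=i}^j2^{m-L}$. This is at most $2^{-(j-i)^2/2}$ in general, and at most $2^{-(j-i)L/4}$ if $i\le L/2$. Since $\log n=O(L)$, the rest of (c) follows.

\paragraph{The remainder $N$.} On the diagonal, $N(x,x)=\tau+\tO(d^{-1/2})$. For $x\ne x'$, Taylor's theorem gives
\[
N(x,x')=\frac{q(x^\perp,x'^\perp)}{2\sigma^4}+\tO(d^{-3/2}),\qquad q(z,z')=(z^Tz')^2-\|z\|_2^2-\|z'\|_2^2+d' .
\]
As $|Z|=\tO(r)$, the error terms form a matrix of norm $\tO(rd^{-3/2})$. We have $q(z,z')=\tr[(zz^T-I)(z'z'^T-I)]$. Hence, for a standard Gaussian $z$,
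\[
\mathbb{E}_z\,q(z,z')q(z,z'')=2q(z',z'').
\]
On the sample, $q$ is $\tO(d)$ off the diagonal and $O(d^2)$ on it.

Let $Z_1$ and $Z_2$ be disjoint subsets of $Z$ chosen by index, and condition on the points of $Z_2$. The rows of $q(Z_1,Z_2)$ are independent. Their second moment matrix has norm $\tO(rd)$, and their squared lengths are $\tO(rd^2)$ with the required probability. Replace any longer row by zero, which can only decrease the second moment matrix, and apply (M). This gives $\|q(Z_1,Z_2)\|_2=\tO(r\sqrt d)$. By repeated halving of $Z$, the off-diagonal part of $q(Z,Z)$ is a sum of $O(\log d)$ matrices, each made of such blocks in disjoint rows and columns. Dividing by $2\sigma^4$ completes the proof of (a).

For (d), the index sets are independent of the data, so the same arguments apply without any cuts. \qed

\end{document}
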